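\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Speed, Accuracy, and the Reservation Cost of Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fudenberg, Strack, and Strzalecki showed that when an agent with a correct normal prior samples optimally before choosing between two items, her earlier choices are more often right than her later ones. We give a short, self-contained proof. In standard units, the highest sampling cost the agent is willing to pay is a parameter-free convex function of her current $z$-score, while the cost she actually faces rises over time. Inverting this function gives the optimal boundary and the accuracy at every decision time, and shows that both are strictly decreasing.
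\end{abstract}

\section{Introduction}

An experimenter who offers a subject two options can record both the choice and the time it took. Long deliberation might be expected to produce better choices, yet in many experiments the slow responses are the less accurate ones \citep{Swensson72,Luce86}. \citet{FSS15,FSS18}, henceforth FSS, explain this with a drift-diffusion model (DDM) in which the agent has a normal prior about the utilities and pays for each moment spent learning about them. Their main theorem says that under the optimal stopping rule, the probability of a correct choice falls with the decision time.\footnote{This is Theorem 5 of \citet{FSS15}. All references to numbered results of FSS are to that version.}

The proof in FSS proceeds through the value function. It writes the posterior mean as a stochastic integral and establishes five properties of the continuation value. Separate arguments then show that the stopping boundary exists, decreases, is positive, and tends to zero. Finally it derives a scaling identity for the boundary and differentiates that identity in the prior variance and the cost.

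We replace these steps by one question: what is the highest cost at which the agent would keep sampling? Measured in posterior standard deviations, the answer is a function $G$ of her $z$-score alone. This \emph{reservation cost} is a supremum of convex functions, so it is convex, and two elementary bounds show that it falls from infinity to zero. It therefore has a continuous, strictly decreasing inverse. In the same units the actual cost increases with time, and the agent stops when the two meet. Hence she stops at lower and lower $z$-scores, which is the theorem.

The argument needs no continuation value, no stochastic integrals, and no derivatives, and it gives strict monotonicity. It also yields all of the qualitative properties of the boundary in FSS's Theorem 3. Apart from normal updating, it uses only the strong Markov and scaling properties of Brownian motion, optional stopping, and Doob's inequality. We prove the existence of an optimal rule as well, rather than quoting it.

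Several ingredients come from earlier work. The stopping problem, and the device of running the posterior mean on the clock of resolved variance, go back to \citet{Chernoff61}; see also \citet{Bather62} and \citet{ZM13}. That a more precise prior acts like a higher cost is the scaling identity of FSS, and it drives their proof as it does ours. \citet{LMS22} extend the FSS result to correlated priors and endogenous attention, again by studying the stopping boundary as a function of the parameters; we do not treat that extension. \citet{EV15} obtain monotone boundaries for general priors, but under $0$--$1$ loss, which is a different problem.

The reservation cost is an index in the tradition of \citet{Gittins79} and \citet{Weitzman79}. \citet{FP10} maximize a similar ratio of benefit to cost over fixed sample sizes.\footnote{Rules that compare an index of a standardized state with a standardized cost also appear in discrete-time Gaussian search; see, e.g., ``BEACON: Bayesian Optimal Stopping for Efficient LLM Sampling,'' arXiv:2510.15945.} Our contribution is the observation that the convexity of such an index does the work of the whole analysis of the boundary.

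\section{Choice Processes}

\subsection{Observables}

There are two alternatives, $l$ and $r$, with utilities $\theta=(\theta^l,\theta^r)$ drawn from a distribution $\mu_0$. At a random time $\tau$ the agent picks one of them. Her choice is \emph{correct} if it has the higher utility. We write $\Prob$ for the joint law of utilities, signals, and behavior. Since the agent's prior will also be $\mu_0$, this law describes both her own beliefs and the frequencies seen by an analyst who pools over trials.

\subsection{Speed and Accuracy}

\begin{definition}\label{def}
Behavior displays \emph{subjective speed-accuracy complementarity} if
\[
p(t):=\Prob[\text{the choice is correct}\mid\tau=t]
\]
is decreasing in $t$.
\end{definition}

This is the property that FSS state in their abstract and establish in the proof of their Theorem 5. It averages the state-by-state accuracy using the distribution of $\theta$ among the trials that end at $t$. The displayed definition in \citet{FSS15} instead averages using the unconditional weights $\mu_0$. Fact~\ref{fact:literal} below shows that the theorem would be false if that display were read literally.

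\section{Optimal Stopping}

\subsection{Statement of the model}

The utilities are independent, with $\theta^i\sim\mathcal N(X_0^i,\sigma_0^2)$. The agent sees the signals $Z_t^i=\theta^it+\alpha B_t^i$, where $B^l,B^r$ are standard Brownian motions, independent of each other and of $\theta$. Let $(\F_t)$ be the usual augmentation of the filtration of the signals. Given $\F_t$, the utilities are independent with $\theta^i\sim\mathcal N(X_t^i,\sigma_t^2)$, where
\begin{equation}\label{eq:posterior}
\sigma_t^{-2}=\sigma_0^{-2}+\alpha^{-2}t,
\qquad
X_t^i=\sigma_t^2\left(\sigma_0^{-2}X_0^i+\alpha^{-2}Z_t^i\right).
\end{equation}
Sampling costs $c>0$ per unit of time, and on stopping the agent takes the item with the higher posterior mean. She thus chooses a stopping time $\tau$ to maximize $\E U_\tau$, where
\[
U_t:=\max\{X_t^l,X_t^r\}-ct,\qquad U_\infty:=-\infty .
\]
Like FSS, we select the smallest optimal stopping time.

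\subsection{The Reservation Cost}

Define the agent's \emph{$z$-score} and her \emph{standardized cost} by
\[
Y_t:=\frac{|X_t^l-X_t^r|}{\sqrt2\,\sigma_t},
\qquad
\lambda_t:=\frac{c\alpha^2}{\sqrt2\,\sigma_t^3}.
\]
The second is deterministic and increases strictly and continuously to infinity.

Let $(W^1,W^2)$ be a standard planar Brownian motion, and let $W:=(W^1-W^2)/\sqrt2$, which is a standard Brownian motion. A \emph{plan} is a stopping time $\rho$ of $(W^1,W^2)$, with values in $[0,1)$, for which the quantity $C_\rho$ below is finite. Its return and its duration are
\[
R_\rho(y):=\E(W_\rho-y)^+\quad(y\ge0),
\qquad
C_\rho:=\E\,\frac{\rho}{1-\rho}.
\]
We think of $\rho$ as the fraction of her remaining variance that the agent resolves before she stops. The first lemma says that she faces the same menu of plans after every history.

\begin{lemma}\label{lem:units}
Let $\tau$ be a stopping time with finite mean. Any plan can be followed from $\tau$ on. Conversely, conditional on $\F_\tau$, any stopping time $\tau'\ge\tau$ with finite mean follows some plan. The conditional expected gain from following $\rho$, relative to stopping at $\tau$, is
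\begin{equation}\label{eq:gain}
\sqrt2\,\sigma_\tau\big[R_\rho(Y_\tau)-\lambda_\tau C_\rho\big].
\end{equation}
\end{lemma}

Thus some plan is strictly profitable exactly when $\lambda_\tau<G(Y_\tau)$, where the \emph{reservation cost} is
\[
G(y):=\sup_{\rho:\,C_\rho>0}\frac{R_\rho(y)}{C_\rho}.
\]
No parameter of the model enters $G$.

\begin{lemma}\label{lem:G}
$G$ is a continuous, strictly decreasing bijection of $(0,\infty)$ onto itself. Moreover, $G(0)=\infty$ and $G(y)\le1/(4y)$.
\end{lemma}

We write $g:=G^{-1}$, and $\Phi$ for the standard normal cdf.

\subsection{Uncertain-difference DDM}

The following result contains Theorems 3 and 5 of FSS.

\begin{theorem}\label{thm:main}
Let $k(t):=\sqrt2\,\sigma_t\,g(\lambda_t)$.
\begin{enumerate}
\item The smallest optimal stopping time is
\[
\tau^*=\inf\{t\ge0:|X_t^l-X_t^r|\ge k(t)\}.
\]
The function $k$ is continuous, strictly positive, and strictly decreasing, with limit zero. If $X_0^l=X_0^r$, then $\tau^*=\inf\{t\ge0:|Z_t^l-Z_t^r|\ge b_t\}$, where $b_t:=\alpha^2\sigma_t^{-2}k(t)$.
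\item Unless the agent stops at time zero for sure, her accuracy is
\[
p(t)=\Phi\big(g(\lambda_t)\big),
\]
which decreases strictly to $1/2$. In particular, she displays subjective speed-accuracy complementarity.
\end{enumerate}
\end{theorem}

The exponent in $\lambda_t$ explains the result. The gain from resolving a given fraction of the remaining variance is proportional to $\sigma_t$, while the time this takes is proportional to $\sigma_t^{-2}$. The effective price of information therefore grows like $\sigma_t^{-3}$, and at a higher price the agent settles for less confidence.

The two remaining statements are not used in the proof of Theorem~\ref{thm:main}. The first recovers Theorem 4 of FSS and the $1/t$ rate at which the signal boundary collapses.\footnote{FSS print the inequality in part (2) for all $a>0$ and prove it for $a>1$; it reverses for $a<1$. They take the rate from \citet{Bather62}, who also gives an error term that we do not recover.}

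\begin{fact}\label{fact:scaling}
Write $k=k(t,c,\sigma_0,\alpha)$.
\begin{enumerate}
\item For all $a>0$,
\begin{align*}
k(t,c,\sigma_0,\alpha)&=k(0,c,\sigma_t,\alpha),\\
k(0,c,a\sigma_0,\alpha)&=a\,k(0,a^{-3}c,\sigma_0,\alpha),\\
k(t,c,\sigma_0,a\alpha)&=a\,k(t,c/a,\sigma_0/a,\alpha).
\end{align*}
\item $k$ is Lipschitz in $t$, and $k(t,ac,\sigma_0,\alpha)\ge a^{-1}k(t,c,\sigma_0,\alpha)$ for $a\ge1$.
\item As $t\to\infty$, $k(t)\sim\sigma_t^4/(2c\alpha^2)$ and $b_t\sim\alpha^2/(2ct)$.
\end{enumerate}
\end{fact}

The second shows why Definition~\ref{def} must condition on the decision time. Let $p^m(t,\theta)$ be the probability, in state $\theta$, that a choice made at time $t$ is the modal one. When $X_0^l=X_0^r$, the modal choice is the correct one.

\begin{fact}\label{fact:literal}
Fix $c$ and $\alpha$, and let $X_0^l=X_0^r$. If $\sigma_0$ is large enough, then neither $b_t$ nor $\int p^m(t,\theta)\,\mu_0(d\theta)$ is a decreasing function of $t$.
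\end{fact}

The claim about $b$ is also implicit in the small-time expansions of \citet{Chernoff65}.

\section{Conclusion}

In the uncertain-difference DDM, the agent's rule, her accuracy, and their dependence on the parameters are all read off a single convex curve. Time matters only because it raises the standardized cost of sampling, and so moves the agent along that curve toward lower confidence. The curve is the same at all dates because normal posteriors differ only in location and scale. For other priors it may change as the agent learns, and the argument does not apply as it stands.

\appendix
\section*{Appendix: Proofs}

\section{The Uncertain-Difference Model}

\subsection{Proof of Lemma \ref{lem:units}}

By \eqref{eq:posterior}, $X^l$ and $X^r$ are independent continuous Gaussian martingales that generate $(\F_t)$. By the law of total variance, $\operatorname{Var}X_t^i=\sigma_0^2-\sigma_t^2$. So $(X^l,X^r)$ is a planar Brownian motion run on the deterministic clock $\sigma_0^2-\sigma_t^2$.

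At time $\tau$, call the item with the higher posterior mean item 2 and the other item 1, breaking ties in favor of $l$. For $u\in[0,1)$ let
\[
T(u):=\tau+\frac{\alpha^2}{\sigma_\tau^2}\,\frac{u}{1-u},
\qquad
W_u^j:=\frac{X_{T(u)}^j-X_\tau^j}{\sigma_\tau}\quad(j=1,2).
\]
Then $\sigma_{T(u)}^2=(1-u)\sigma_\tau^2$, so the clock advances by $u\sigma_\tau^2$ between $\tau$ and $T(u)$. By the strong Markov property and Brownian scaling, $(W^1,W^2)$ is a standard planar Brownian motion on $[0,1)$, independent of $\F_\tau$. Together with $\F_\tau$ it generates the agent's later information. Hence, conditional on $\F_\tau$, the stopping times $\tau'\ge\tau$ with finite conditional mean are the times $T(\rho)$ with $\rho$ a plan.

Since $\max\{x^1,x^2\}=x^2+(x^1-x^2)^+$, we have
\[
U_{T(\rho)}-U_\tau
=\sigma_\tau W_\rho^2+\sqrt2\,\sigma_\tau(W_\rho-Y_\tau)^+-\frac{c\alpha^2}{\sigma_\tau^2}\,\frac{\rho}{1-\rho}.
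\]
The first term, which involves the second coordinate of the Brownian motion, has conditional mean zero because $\rho$ is bounded. Taking conditional expectations gives \eqref{eq:gain}. \qed

\subsection{Proof of Lemma \ref{lem:G}}

Each $R_\rho$ is convex, so $G$ is convex. For $y>0$ we have $(w-y)^+\le w^2/(4y)$, and $\E(W_\rho)^2=\E\rho\le C_\rho$. Thus $G(y)\le1/(4y)$. The constant plan $\rho=u\in(0,1)$ gives
\[
G(y)\ge\frac{1-u}{u}\,\E(W_u-y)^+>0 .
\]
As $y\downarrow0$ this bound tends to $(1-u)/\sqrt{2\pi u}$, which is arbitrarily large for small $u$. So $G(0+)=G(0)=\infty$. Finally, a finite, positive, convex function on $(0,\infty)$ that vanishes at infinity is continuous and strictly decreasing. \qed

\subsection{Proof of Theorem \ref{thm:main}}

The properties of $k$ hold because $\sigma_t$ and $g(\lambda_t)$ are both continuous, positive, and strictly decreasing to zero. If $X_0^l=X_0^r$, then \eqref{eq:posterior} gives $X_t^l-X_t^r=\alpha^{-2}\sigma_t^2(Z_t^l-Z_t^r)$, and hence the formula for $b$. It remains to prove that
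\[
\tau^*=\inf\{t\ge0:Y_t\ge g(\lambda_t)\}
\]
is the smallest optimal stopping time, and to compute $p$.

\subsubsection{Optimality}

Let $\tau$ be any optimal stopping time; one exists by Lemma~\ref{lem:exist} below, and it has finite mean. By Lemma~\ref{lem:G}, the set $\{(y,\lambda):0\le y<g(\lambda)\}$ is the union over plans of the relatively open sets
\[
O_\rho:=\{(y,\lambda)\in[0,\infty)\times(0,\infty):R_\rho(y)>\lambda C_\rho\},
\]
and so it is the union of countably many of them. Each event $\{(Y_\tau,\lambda_\tau)\in O_\rho\}$ is null, since otherwise following $\rho$ on that event would strictly improve on $\tau$ by \eqref{eq:gain}. Therefore $Y_\tau\ge g(\lambda_\tau)$ almost surely, and so $\tau\ge\tau^*$.

In particular $\tau^*$ has finite mean. By continuity $Y_{\tau^*}\ge g(\lambda_{\tau^*})$, so at $\tau^*$ the gain \eqref{eq:gain} is nonpositive for every plan. Hence $\E U_{\tau^*}\ge\E U_\tau$. Thus $\tau^*$ is optimal, and it is no later than any other optimal stopping time.

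\subsubsection{Accuracy}

If $Y_0\ge g(\lambda_0)$, the agent stops at once. Otherwise continuity gives $Y_{\tau^*}=g(\lambda_{\tau^*})$. The process
\[
\Prob[\theta^l>\theta^r\mid\F_t]=\Phi\left(\frac{X_t^l-X_t^r}{\sqrt2\,\sigma_t}\right)
\]
is a bounded continuous martingale, so this identity also holds at $\tau^*$. The agent picks the item with the higher mean, so
\[
\Prob[\text{the choice is correct}\mid\F_{\tau^*}]=\Phi(Y_{\tau^*})=\Phi\big(g(\lambda_{\tau^*})\big).
\]
The right side depends only on $\tau^*$. Hence $p(t)=\Phi(g(\lambda_t))$, which decreases strictly to $\Phi(0)=1/2$. \qed

\section{General Results}

The next lemma is standard, as is its lattice proof. We include it because $\sup_t|U_t|$ is not integrable, as the usual textbook statements require.

\begin{lemma}\label{lem:exist}
An optimal stopping time exists, and every optimal stopping time has finite mean.
\end{lemma}

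\noindent\textbf{Proof}: By Doob's inequality, $\sup_t(|X_t^l|+|X_t^r|)$ is integrable, and it bounds $U$ from above. So $V:=\sup_\tau\E U_\tau$ is finite, and $\E U_\tau>-\infty$ only if $\E\tau<\infty$. Let $D(\tau):=V-\E U_\tau\ge0$. From $U_{\tau\wedge\tau'}+U_{\tau\vee\tau'}=U_\tau+U_{\tau'}$ we get $D(\tau\wedge\tau')\le D(\tau)+D(\tau')$. Since $U$ is continuous on $[0,\infty]$, Fatou's lemma gives $D(\lim\tau_n)\le\liminf D(\tau_n)$ for any convergent sequence of stopping times. Now choose $\tau_n$ with $D(\tau_n)\le2^{-n}$. The two inequalities give $D(\inf_{m\ge n}\tau_m)\le2^{1-n}$, and then $D(\liminf_n\tau_n)=0$. \qed

\section{Further Properties of the Boundary}

\subsection{Proof of Fact \ref{fact:scaling}}

Part (1) follows by substitution in $k=\sqrt2\,\sigma_t\,g\big(c\alpha^2/(\sqrt2\,\sigma_t^3)\big)$. For the other parts we show that $yG(y)$ is nonincreasing and tends to $1/4$ as $y\downarrow0$.

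Let $s\in(0,1)$. By Brownian scaling, for each plan $\rho$ there is a plan $\rho'$ such that $(\rho',W_{\rho'})$ has the law of $(s^2\rho,sW_\rho)$. Then $R_{\rho'}(sy)=sR_\rho(y)$ and $C_{\rho'}\le s^2C_\rho$, so $syG(sy)\ge yG(y)$.

Next fix $\epsilon\in(0,1)$, and let $T$ be the exit time of $W$ from $(-\epsilon,2)$. Then $\E T=2\epsilon$ and $\E(W_T-1)^+=\epsilon/(2+\epsilon)$. Consider the plan that stops when $W$ leaves $(-\epsilon y,2y)$, or at time $\epsilon$ if that comes first. By scaling and bounded convergence,
\[
yG(y)\ge(1-\epsilon)\,\frac{\E(W_{T\wedge(\epsilon/y^2)}-1)^+}{\E T}
\longrightarrow\frac{1-\epsilon}{2(2+\epsilon)}\qquad\text{as }y\downarrow0 .
\]
Since $\epsilon$ is arbitrary and $yG(y)\le1/4$, the limit is $1/4$.

It follows that $4\lambda g(\lambda)$ is nondecreasing in $\lambda$, with limit one. Because
\[
k(t)=4\lambda_tg(\lambda_t)\cdot\frac{\sigma_t^4}{2c\alpha^2},
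\]
we obtain part (3) and the inequality in part (2). Also $k(t)/\sigma_t^4$ is nondecreasing, so for $t<t'$,
\[
0\le k(t)-k(t')\le k(t)\left(1-\sigma_{t'}^4/\sigma_t^4\right)\le2k(0)\,\sigma_0^2\alpha^{-2}(t'-t).\qed
\]

\subsection{Proof of Fact \ref{fact:literal}}

The Burkholder--Davis--Gundy inequality \citep[Chapter IV, Section 4]{RY} gives a constant $A$ such that $\E(W_\rho)^6\le A\,\E\rho^3$ for every bounded stopping time $\rho$. For a plan, $\E\rho^3\le C_\rho$. Since $(w-y)^+\le w^6/y^5$, we get $G(y)\le Ay^{-5}$, that is, $g(\lambda)\le(A/\lambda)^{1/5}$. Now
\[
b_t=\sqrt2\,\alpha^2\sigma_t^{-1}g(\lambda_t)=K\lambda_t^{1/3}g(\lambda_t),
\]
where $K>0$ depends only on $c$ and $\alpha$. As $\sigma_0\to\infty$ we have $\lambda_0\to0$, so $b_0\to0$. But $b_t=Kg(1)$ at the later time when $\lambda_t=1$. So $b$ is not decreasing when $\sigma_0$ is large.

In state $\theta$, the process $Z:=Z^l-Z^r$ has drift $\delta:=\theta^l-\theta^r$ and variance $2\alpha^2$ per unit of time. Its likelihood ratio at time $t$ against zero drift is $\exp\big(\delta Z_t/(2\alpha^2)-\delta^2t/(4\alpha^2)\big)$. Under zero drift, exits at $b_t$ and at $-b_t$ are equally likely given $\tau^*=t$. Hence, as in FSS's Theorem 1,
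\[
p^m(t,\theta)=\frac{1}{1+\exp(-|\delta|\,b_t/\alpha^2)} .
\]
The $\mu_0$-integral of this expression is a continuous, strictly increasing function of $b_t$, so it is not decreasing in $t$ either. Changing $p^m$ on a null set of times does not help, because $b$ is continuous and positive, so that $\tau^*$ has full support. \qed

\end{document}
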